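\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\reg}{\operatorname{reg}}
\newcommand{\KL}{\operatorname{KL}}

\begin{document}

\title{Verifying a Risk Preference Design\\ from Approximately Optimal Decisions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Stackelberg risk preference design, a leader pays a Wasserstein cost to change the distribution of risk preference types in a population. She observes only an $\epsilon$-optimal decision of the population's representative. We ask how accurately this decision can reveal the distribution when the types are average value-at-risk measures and the leader may pose any decision problem with losses in $[0,1]$. The optimal worst-case error in the order-$1$ Wasserstein distance turns out to be of order $\sqrt{\epsilon}\log(1/\epsilon)$. More precisely, for convex problems in $n$ variables and type densities bounded by $M\geq2$, it is of order $1/n+\sqrt{\epsilon}\log\min\{M,1/\epsilon\}$. Thus the square-root rate of strongly proper scoring rules is unattainable in general. A second problem, chosen after the first response, reduces the error to order $\sqrt{\epsilon}$, and further problems cannot improve this order. If the problems are fixed in advance, the same accuracy requires $\Omega(\log^2(1/\epsilon))$ of them. We apply the results to design with an unknown original population and to the elicitation of second-order beliefs.
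\end{abstract}

\section{Introduction}
\label{sec:intro}

A coherent risk measure \cite{artzner} summarizes how a decision-maker evaluates random losses. The average value-at-risk (AV@R) is the basic example, and its mixtures over confidence levels form the spectral risk measures \cite{acerbi,kusuoka}. Such a mixture can be read as a population whose members differ in how much of the loss tail they attend to.

Liu and Zhu \cite{liuzhu} have made this population a decision variable. In their Stackelberg risk preference design (STRIPE) problem, a leader moves the distribution of risk preference types (RPTs) from $\mu^0$ to $\mu$ at a cost proportional to the Wasserstein distance $W_1(\mu,\mu^0)$. A follower who represents the population then minimizes the $\mu$-average of the risks, up to a tolerance $\epsilon$. They point out that the follower's response is the leader's only evidence that her design has been adopted \cite[Section~4.2]{liuzhu}. Their Corollary~1 concerns the existence of \emph{some} distribution near the intended one that explains a response. Verification needs more, namely that \emph{all} distributions explaining the response are close to one another. The same need arises before the design, since the leader must know $\mu^0$ to evaluate her cost.

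In this paper, we determine how much an $\epsilon$-optimal decision can reveal about the population. The leader may pose any decision problem with losses in $[0,1]$, which we call a probe. She observes one $\epsilon$-optimal response and estimates the RPT distribution in the metric $W_1$ in which she is charged.

The theory of scoring rules suggests that the best error should be of order $\sqrt{\epsilon}$. We prove that it is of order $\sqrt{\epsilon}\log(1/\epsilon)$. The logarithm comes from populations that are clustered at many scales. It becomes $\log\min\{M,1/\epsilon\}$ when the type density is at most $M$, and a convex probe with $n$ decision variables incurs an additional error of order $1/n$. The upper and lower bounds match in all three parameters.

The lower bound is the main technical contribution. It applies to every probe, however large or irregular its action set. We construct a random sequence of populations, organized like a binary counter, in which variance supplied at the finest scale is reused at every coarser scale. The follower's regret pays for this variance once, whereas the transport distances at different scales add up.

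The logarithm disappears with one round of interaction. Two probes, the second depending on the first response, attain error $O(\sqrt{\epsilon})$ for every population, and no number of probes attains a smaller order. A leader who fixes her probes in advance needs $\Omega(\log^2(1/\epsilon))$ of them for the same accuracy.

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:problem} sets up the model. Sections~\ref{sec:single} and~\ref{sec:adaptive} treat nonadaptive and adaptive probes, respectively. Two applications follow in Section~\ref{sec:applications}, and open questions in Section~\ref{sec:conclusion}.

\section{Related Works}
\label{sec:related}

The closest work on risk measures is that of Cheng, Coache and Jaimungal \cite{cheng}. They have identified a spectral risk measure, together with a cost function, from exactly optimal answers to binary questions, and have obtained rates in the number of questions. For a known cost function, they have also shown that one multiple-choice question separates any finite set of candidates. For bounded risk spectra, they bound $W_1$ by a multiple of the square root of the uniform distance between the risk measures, which points to $\sqrt{\epsilon}$ as the benchmark for unlimited questioning. Noisy answers have been studied in \cite{liuliuwei}, and the inverse optimization of risk functions in \cite{li}. We work with the full nonparametric class of populations, allow arbitrary $\epsilon$-optimal answers, and optimize over all decision problems. To our knowledge, the optimal accuracy of a single such answer has not been studied.

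A second related literature concerns proper scoring rules \cite{gneiting} and their optimal design \cite{hartline}. Strong convexity limits the size of a nearly optimal misreport; see, for example, \cite{boutilier}. Bao and Takatsu \cite{bao} have shown that, on a finite outcome space and for a broad class of proper losses, the error cannot vanish faster than the square root of the regret. Strongly proper losses attain this order. On $[0,1]$, the continuous ranked probability score \cite{matheson} attains it in $W_1$. In our setting the type is never observed, so the score must arise as a curve of AV@R values, which imposes a concavity constraint. We show that this constraint makes the square-root rate impossible, and we find the rate that replaces it. An equivalent constraint appears for second-order beliefs, for which Chambers and Lambert \cite{chambers} have constructed strictly truthful protocols.

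Several classical ideas enter our proofs. The probes are built from the ranked probability and logarithmic scores and from Huber's truncation \cite{huber}. Bounding a Wasserstein distance scale by scale is standard \cite{fournier}, as is the use of the Borsuk--Ulam theorem for dimension bounds \cite{devore}. Martingales serve as obstructions to uniform convexity in the work of Pisier \cite{pisier}. Our lower bound follows that principle, with a process adapted to the concavity constraint.

\section{Problem Formulation}
\label{sec:problem}

We first describe the types and the leader's estimation problem. We then show how a family of smooth scores can be implemented as a decision problem. Throughout, $\epsilon\in(0,1/2]$, and $c,C$ denote positive absolute constants.

\subsection{Risk Preference Types}

Let $Z$ be a random loss with values in $[0,1]$, and let $q_Z$ be its nonincreasing rearrangement on $(0,1)$. An individual of type $t\in(0,1]$ evaluates $Z$ by
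\begin{equation}
\rho_t(Z)=\text{AV@R}_{1-t}(Z)=\frac{\Lambda_Z(t)}{t},
\qquad \Lambda_Z(t):=\int_0^t q_Z(y)\,dy .
\label{eq:avar}
\end{equation}
We let $\rho_0$ be the essential supremum. The function $\Lambda_Z$ is concave, with slopes in $[0,1]$. This is the type space of \cite[Example~2]{liuzhu}, indexed by tail probability and completed by its endpoints. For general spectral types, the follower's objective is again a mixture of the $\rho_t$, and our results concern its mixing measure.

A population is a probability measure $\mu$ on $[0,1]$, with distribution function $F_\mu$. For $M\in[2,\infty)$, let $\Q_M$ be the set of populations with density at most $M$, and let $\Q_\infty$ be the set of all populations. We use the standard formulas
\[
W_1(\mu,\tilde\mu)=\int|F_\mu-F_{\tilde\mu}|\,dy
=\sup\Big\{\int\varphi\,d(\mu-\tilde\mu):\ \varphi\text{ is $1$-Lipschitz}\Big\}.
\]

\subsection{Probes and Verification Error}

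\begin{definition}
(Probe.) A probe consists of a nonempty action set $X$, a probability space $\Xi$, and a loss $f:X\times\Xi\to[0,1]$ that is measurable in its second argument. It is a convex probe of dimension $n$ if $X\subset\R^n$ is compact and convex and each $f(\cdot,\xi)$ is continuous and convex.
\end{definition}

As in STRIPE, the follower's objective, optimal value and $\epsilon$-optimal set are
\[
U_\mu(x)=\int\rho_t[f(x,\cdot)]\,d\mu(t),\qquad
U^*_\mu=\inf_{x\in X}U_\mu(x),\qquad
X^\epsilon(\mu)=\{x\in X:U_\mu(x)\leq U^*_\mu+\epsilon\}.
\]
We call $U_\mu(x)-U^*_\mu$ the regret of $x$ under $\mu$.

\begin{definition}
(Verification error.) A scheme poses a sequence of probes and maps the responses to an estimate $\hat\mu\in\Q_\infty$. It is nonadaptive if the probes are fixed in advance, and adaptive if each may depend on the earlier responses. The responses are compatible with $\mu$ if each is $\epsilon$-optimal for $\mu$ in its own probe. Let $e(\mu)$ be the supremum of $W_1(\hat\mu,\mu)$ over the responses compatible with $\mu$. The error of the scheme on $\Q_M$ is $\sup_{\mu\in\Q_M}e(\mu)$.
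\end{definition}

In our upper bounds, the estimate is any member of $\Q_M$ compatible with the responses. It therefore suffices to bound the distance between two populations compatible with the same responses.

\subsection{Implementation of Scores}

Call $a\in C^1[0,1]$ an admissible score if $|a|\leq2$, $|a'|\leq1$, and $a'$ is $1$-Lipschitz. For a nonempty family $\mathcal{A}$ of admissible scores, write
\[
\reg(a,\mu)=\int a\,d\mu-\inf_{b\in\mathcal{A}}\int b\,d\mu .
\]

\begin{lemma}
\label{lem:implement}
For each $n\geq1$ there is a map $\mu\mapsto\mu^\flat$ on $\Q_\infty$ with the following properties.\\
(i) $W_1(\mu,\mu^\flat)\leq1/n$. If $\mu\in\Q_M$ with $M<\infty$, then $\|F_\mu-F_{\mu^\flat}\|_2\leq\sqrt{M}/n$.\\
(ii) For every family $\mathcal{A}$ there is a convex probe of dimension $n$, with linear losses and $n$ equally likely scenarios, such that $X^\epsilon(\mu)\cap X^\epsilon(\tilde\mu)\neq\emptyset$ implies
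\begin{equation}
\inf_{a\in\mathcal{A}}\big[\reg(a,\mu^\flat)+\reg(a,\tilde\mu^\flat)\big]\leq18\epsilon .
\label{eq:confusable}
\end{equation}
\end{lemma}

\begin{proof}
Let $Z$ be a loss on $n$ equally likely scenarios. Then $\Lambda_Z$ is affine between consecutive multiples of $1/n$. Hence $\rho_t(Z)=\rho_{1/n}(Z)$ for $t\leq1/n$. For $t=(i+s)/n$ with $1\leq i<n$ and $s\in(0,1]$,
\[
\rho_t(Z)=\frac{(1-s)i}{i+s}\,\rho_{i/n}(Z)+\frac{s(i+1)}{i+s}\,\rho_{(i+1)/n}(Z).
\]
Define $\mu^\flat$ by moving the mass at $t$ to the grid with these weights. On the interior of a grid cell, $|F_\mu-F_{\mu^\flat}|$ is at most the $\mu$-mass of the cell. These masses sum to one, and each is at most $M/n$ if $\mu\in\Q_M$. This gives (i).

For $a\in\mathcal{A}$, put $z_a(y)=(6-3y+a(y)+ya'(y))/9$. Admissibility gives $0\leq z_a\leq1$ and $9z_a'=-3+2a'+ya''\leq0$ almost everywhere. Let $x(a)\in\R^n$ list the averages of $z_a$ over the $n$ cells, and let $X$ be the closed convex hull of these vectors. Set $f(x,\xi)=x_\xi$, with $\xi$ uniform on $\{1,\dots,n\}$. Every vector in $X$ is nonincreasing, so $U_\mu$ is linear on $X$. Since $\int_0^tz_a=t(6-3t/2+a(t))/9$,
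\[
U_\mu(x(a))=\frac19\int\Big(6-\frac{3t}{2}+a(t)\Big)\,d\mu^\flat(t).
\]
A linear function has the same infimum over $X$ as over the vectors $x(a)$. A common $\epsilon$-optimal response gives $\inf_X(U_\mu+U_{\tilde\mu})\leq U^*_\mu+U^*_{\tilde\mu}+2\epsilon$, which is \eqref{eq:confusable}.
\end{proof}

\section{Analysis of Nonadaptive Probes}
\label{sec:single}

This section determines the optimal error of one probe. We construct a probe in the first subsection, prove that its logarithmic factor is necessary in the second, and account for the dimension in the third.

\subsection{Construction of a Single Probe}

The ranked probability score of a reported distribution has second derivative proportional to the reported density, so it is not admissible. We cap the density at $m$, divide the score by $m$, and average over dyadic values of $m$. The next lemma shows that a cap affects the optimal report only on a small set. Let $P_m$ be the $L^2[0,1]$ projection onto the closed convex set of $m$-Lipschitz functions from $[0,1]$ to $[0,1]$.

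\begin{lemma}
\label{lem:cap}
If $F:[0,1]\to[0,1]$ is nondecreasing, then $\{P_mF\neq F\}$ has Lebesgue measure at most $1/m$.
\end{lemma}

\begin{proof}
Let $G=P_mF$ and $S(y)=\int_0^y(F-G)$. Truncating a function to $[0,1]$ does not increase its distance to $F$, so $G$ is closest to $F$ among all real $m$-Lipschitz functions $H$. Therefore $\int(F-G)(H-G)\leq0$ for every such $H$. The choices $H=G\pm1$ give $S(1)=0$, and integration by parts then gives $\int SG'\leq\int SH'$. Taking $H'=-m\operatorname{sign}S$, we obtain $G'=-m\operatorname{sign}S$ almost everywhere on $\{S\neq0\}$.

On a component of $\{S>0\}$, the function $F-G$ would be nondecreasing. Then $S$ would be convex there and zero at the endpoints, which is impossible. Thus $S\leq0$. Almost everywhere on $\{S=0\}$ we have $F-G=S'=0$, and hence also $G'=F'\geq0$. It follows that $m\,|\{S<0\}|\leq G(1)-G(0)\leq1$.
\end{proof}

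\begin{theorem}
\label{thm:upper}
For every $n\geq1$ and $M\in[2,\infty]$, a single convex probe of dimension $n$ attains error at most
$C\big(1/n+\sqrt{\epsilon}\,\log\min\{M,1/\epsilon\}\big)$ on $\Q_M$.
\end{theorem}

\begin{proof}
Let $K$ be the least integer with $2^{K-1}\geq\min\{M,\epsilon^{-1/2}\}$. For $G=(G_0,\dots,G_{K-1})$, where $G_l:[0,1]\to[0,1]$ is $2^l$-Lipschitz, define
\[
a_G(t)=\frac1{2K}\sum_{l=0}^{K-1}2^{-l}\int_0^1\big(G_l(y)-\1\{t\leq y\}\big)^2dy .
\]
Since $a_G'=\frac1{2K}\sum_l2^{-l}(2G_l-1)$, these scores are admissible. We use the probe that Lemma~\ref{lem:implement} associates with them.

Suppose that $\mu,\tilde\mu\in\Q_M$ share an $\epsilon$-optimal response. Write $F=F_{\mu^\flat}$ and $\tilde F=F_{\tilde\mu^\flat}$. Up to a term independent of $G$, the integral $\int a_G\,d\mu^\flat$ equals $\frac1{2K}\sum_l2^{-l}\|G_l-F\|_2^2$. The projection inequality yields
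\[
\reg(a_G,\mu^\flat)\geq\frac1{2K}\sum_l2^{-l}\|G_l-P_{2^l}F\|_2^2 ,
\]
and likewise for $\tilde\mu^\flat$. Put $\Delta_l=2^{-l/2}\|P_{2^l}F-P_{2^l}\tilde F\|_2$. Adding the two inequalities and using \eqref{eq:confusable}, we get $\sum_l\Delta_l^2\leq72K\epsilon$. Hence $\sum_l\Delta_l\leq9K\sqrt{\epsilon}$.

Let $E_{-1}=[0,1]$ and $E_l=\{P_{2^l}F\neq F\}\cup\{P_{2^l}\tilde F\neq\tilde F\}$. Lemma~\ref{lem:cap} gives $|E_l|\leq2^{1-l}$. The sets $E_{l-1}\setminus E_l$ for $0\leq l<K$, together with $E_{K-1}$, cover $[0,1]$. By the Cauchy--Schwarz inequality,
\[
\int_{E_{l-1}\setminus E_l}|F-\tilde F|\leq|E_{l-1}|^{1/2}\,\|P_{2^l}F-P_{2^l}\tilde F\|_2\leq2\Delta_l .
\]
It remains to treat $E_{K-1}$. Let $m=2^{K-1}$. If $m\geq\epsilon^{-1/2}$, the integral over this set is at most $2/m\leq2\sqrt{\epsilon}$. Otherwise $m\geq M$, so $F_\mu$ is $m$-Lipschitz and $\|F-P_mF\|_2\leq\|F-F_\mu\|_2\leq\sqrt{M}/n$. The same holds for $\tilde F$, and
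\[
\int_{E_{K-1}}|F-\tilde F|\leq\sqrt{\frac2m}\Big(\frac{2\sqrt{M}}{n}+\sqrt{m}\,\Delta_{K-1}\Big)\leq\frac3n+13K\sqrt{\epsilon}.
\]
In both cases Lemma~\ref{lem:implement}(i) gives $W_1(\mu,\tilde\mu)\leq5/n+31K\sqrt{\epsilon}$. Finally, $K\leq C\log\min\{M,1/\epsilon\}$.
\end{proof}

\subsection{Necessity of the Logarithm}

We begin with a family of populations on which the concavity of $\Lambda_Z$ is easy to use. Fix $\lambda=2^{-12}$ and an integer $d\geq1$. Let $w=1/(4d)$ and $t_i=1/4+(2i-1)w$ for $i=1,\dots,d$, so that the intervals $[t_i-w,t_i+w]$ tile $[1/4,3/4]$. Let $\mathcal{S}$ be the set of symmetric probability measures on $[-w,w]$. For $\nu\in\mathcal{S}$, define
\begin{equation}
\bar\nu=\frac1d\sum_{i=1}^d\delta_{t_i}*\nu,\qquad
\mu[\nu](dt)=(1-\lambda)\,dt+2\lambda t\,\bar\nu(dt),
\label{eq:embed}
\end{equation}
where $*$ denotes convolution. Since $\bar\nu$ has mean $1/2$, the measure $\mu[\nu]$ is a population.

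\begin{lemma}
\label{lem:embed}
The following hold for every probe, every action $x$, and all $\nu,\tilde\nu\in\mathcal{S}$.\\
(i) $U_{\mu[\nu]}(x)$ is affine in $\nu$. If $\nu*\tilde\nu\in\mathcal{S}$, then $U_{\mu[\nu*\tilde\nu]}(x)\leq U_{\mu[\nu]}(x)$.\\
(ii) $|U_{\mu[\nu]}(x)-U_{\mu[\tilde\nu]}(x)|\leq4\lambda w^2$.\\
(iii) $W_1(\nu,\tilde\nu)\leq(4/\lambda)\,W_1(\mu[\nu],\mu[\tilde\nu])$.\\
(iv) If $\nu$ has density at most $D$, then $\mu[\nu]$ has density at most $1+6\lambda wD$.
\end{lemma}

\begin{proof}
Write $\Lambda=\Lambda_{f(x,\cdot)}$. By \eqref{eq:avar}, $U_{\mu[\nu]}(x)$ is the sum of a term independent of $\nu$ and
\begin{equation}
\frac{2\lambda}{d}\sum_{i=1}^d\int\Lambda(t_i+y)\,d\nu(y).
\label{eq:concave}
\end{equation}
Jensen's inequality gives (i). For $|y|\leq w$, the nonnegative number $\Lambda(t_i)-\frac12\Lambda(t_i-y)-\frac12\Lambda(t_i+y)$ is at most $w/2$ times the decrease of $\Lambda'$ on $(t_i-w,t_i+w)$. These decreases sum to at most one. Thus \eqref{eq:concave} lies below its value at $\nu=\delta_0$ by at most $\lambda w/d=4\lambda w^2$, which proves (ii).

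The formula for $W_1$ in terms of distribution functions gives $W_1(\bar\nu,\bar{\tilde\nu})=W_1(\nu,\tilde\nu)$. If $\varphi$ is $1$-Lipschitz and $\varphi(1/2)=0$, then $\varphi(t)/(2t)$ is $4$-Lipschitz on $[1/4,3/4]$. Its integral against $\mu[\nu]-\mu[\tilde\nu]$ is $\lambda\int\varphi\,d(\bar\nu-\bar{\tilde\nu})$, and (iii) follows. Assertion (iv) holds because $2t\leq3/2$ on the support of $\bar\nu$ and $1/d=4w$.
\end{proof}

By (i), the optimal value is concave in $\nu$ and does not increase when $\nu$ is spread by convolution. By (ii), it has little room to fall. A random perturbation of $\nu$ that the leader can detect must lower its expectation by order $\epsilon$. We will exhibit so many perturbations of large transport distance that they cannot all be detected.

\paragraph{The states.}
Let $N\geq8$ be a multiple of $4$, and let $\J=\{4,8,\dots,N-4\}$. Put $u=2^{-N-2}w$ and $s_j=2^ju$. The factors of level $j$ are the measures
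\[
c_j=\tfrac12(\delta_{-s_j}+\delta_{s_j}),\qquad g_j(p)=(1-p)\,\delta_0+p\,c_{j+1}\quad(0\leq p\leq1).
\]
They satisfy $c_j*c_j=g_j(1/2)$. A state consists of bits $b_0,\dots,b_{N-1}$ and numbers $p_j\in2^{-j}\Z\cap[0,1]$ for $j\in\J$. Its measure $\nu$ is the convolution of the uniform distribution on $[-u,u]$, the factors $c_j$ with $b_j=1$, and the factors $g_j(p_j)$ with $j\in\J$.

The support of $\nu$ has radius at most $s_N+2s_N/15$. Since $w=4s_N$, the measure belongs to $\mathcal{S}$, even after convolution with one extra factor of radius at most $s_N$. Its density is at most $1/(2u)$. By Lemma~\ref{lem:embed}(iv),
\begin{equation}
\mu[\nu]\ \text{ has density at most }\ 1+2^{N-8}.
\label{eq:density}
\end{equation}

A level $j\in\J$ is \emph{active} if $b_{j-1}=b_j=0$ and $0<p_j<1$. Let $A$ be the set of active levels. For independent uniform signs $\sigma=(\sigma_j)$, let $\nu^\sigma$ be the measure of the state in which $p_j$ is replaced by $p_j+\sigma_j2^{-j}$ for every $j\in A$. The next lemma shows that the transport distances of these changes add up.

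\begin{lemma}
\label{lem:add}
For every state, $\E_\sigma\nu^\sigma=\nu$, $\ W_1(\nu^\sigma,\nu)\leq2u|A|$, and $\E_\sigma W_1(\nu^\sigma,\nu)\geq\frac23u|A|$.
\end{lemma}

\begin{proof}
The first claim holds because $\nu$ is affine in each $p_j$. Changing $p_j$ by $2^{-j}$ moves $g_j(p_j)$ by $2^{-j}\cdot2s_j=2u$ in $W_1$. Convolution does not increase $W_1$, so the second claim follows.

Fix $j\in A$. Let $\alpha_j$ be the convolution of the factors above level $j$, and let $\beta_j$ be the convolution of the uniform distribution and the factors below level $j$. Then $H_j:=\E_\sigma[\sigma_j(F_{\nu^\sigma}-F_\nu)]$ is the distribution function of the signed measure
\[
2^{-j}\,(c_{j+1}-\delta_0)*\alpha_j*\beta_j .
\]
Since $b_{j-1}=0$, the radii of the factors of $\beta_j$ sum to at most
\begin{equation}
u+\sum_{i\leq j-2}s_i+\sum_{i\in\J,\ i<j}2s_i\leq\Big(\frac12+\frac2{15}\Big)s_j<\frac23s_j .
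\label{eq:radius}
\end{equation}

The distribution function of $c_{j+1}-\delta_0$ is $\frac12(\1_{[-2s_j,0)}-\1_{[0,2s_j)})$. The measure $\alpha_j$ is carried by $4s_j\Z$ or by $2s_j+4s_j\Z$, according to the value of $b_{j+1}$. The translates of this function by the atoms of $\alpha_j$ therefore do not overlap. Consequently, the distribution function of $(c_{j+1}-\delta_0)*\alpha_j$ has $L^1$ norm $2s_j$ and is constant between consecutive points of $2s_j\Z$. Let
\[
B_j=\{y:\operatorname{dist}(y,2s_j\Z)>2s_j/3\}
\]
be the union of the middle thirds of these intervals. By \eqref{eq:radius}, convolution with $\beta_j$ leaves the values on $B_j$ unchanged. Hence $\int_{B_j}|H_j|=2^{-j}\cdot2s_j/3=2u/3$.

Now let $i\in A$ with $i<j$. The function $H_i$ is the distribution function of $\alpha_j*g_j(p_j)*\beta$, where $\beta$ is a signed measure of total mass zero whose support obeys the bound \eqref{eq:radius}. As $\alpha_j*g_j(p_j)$ is carried by $2s_j\Z$, the function $H_i$ vanishes on $B_j$. Thus the sets $B_j\cap\{H_j\neq0\}$, $j\in A$, are pairwise disjoint. On the $j$th of them we use $\E_\sigma|F_{\nu^\sigma}-F_\nu|\geq|H_j|$. Integrating and summing over $j$ proves the last claim.
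\end{proof}

\paragraph{The process.}
Start from the state with all $b_j$ and $p_j$ equal to zero. Each round $r=1,2,\dots$ has two steps.

\emph{Step 1.} Convolve the current measure with an extra factor $c_0$, which is said to arrive at level $0$. When an extra factor $c_j$ arrives at level $j$, apply the following rules.
\begin{itemize}
\item If $j=N$, the process stops.
\item If $j<N$ and $b_j=0$, absorb the factor by setting $b_j=1$. Step 1 ends.
\item If $j<N$ and $b_j=1$, a \emph{pairing} occurs. Set $b_j=0$ and merge the two copies of $c_j$ into $g_j(1/2)$. If $j\notin\J$, let $q=1/2$. If $j\in\J$, let $q=p_j$ and then reset $p_j=1/2$. The overall measure is unchanged, and the extra factor is now $g_j(q)$. With probability $q$, replace it by $c_{j+1}$, which arrives at level $j+1$. Otherwise replace it by $\delta_0$, and Step 1 ends.
\end{itemize}

\emph{Step 2.} Replace the current measure $\nu$ by $\nu^\sigma$, using fresh signs.

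Let $\tau$ be the round in which the process stops. For $r<\tau$, let $\nu_r$ and $A_r$ be the measure and the active set at the start of Step 2. On average, a fixed fraction of the levels is active.

\begin{lemma}
\label{lem:count}
We have $\E\tau\leq2\cdot4^N$ and $\E\sum_{r<\tau}|A_r|\geq|\J|\,4^N/400$.
\end{lemma}

\begin{proof}
Give $c_j$ the weight $4^j$ and $g_j(p)$ the weight $4^{j+1}p$. These are their variances divided by $u^2$. Each round introduces weight $1$. Merging two copies of $c_j$ preserves weight. Replacing $g_j(q)$ by $c_{j+1}$ or $\delta_0$, and changing $p_j$ in Step 2, preserve the weight of the affected factor in conditional expectation. Thus the expected total weight after round $\min\{r,\tau\}$ equals $\E\min\{r,\tau\}$. The total weight never exceeds $(\frac13+\frac4{255}+1)4^N$, which proves the first claim.

Fix $j\in\J$, and consider the weight of the factors $g_j$ together with all factors above level $j$. It starts at zero and is at least $4^N$ at the end. It increases by $2\cdot4^j$ at each pairing at level $j$, and is otherwise preserved in conditional expectation. The expected number of pairings at level $j$ is therefore at least $4^{N-j}/2$. Only one of them occurs in round $\tau$, so the expected number before round $\tau$ is at least $4^{N-j}/2-1\geq4^{N-j}/4$.

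Condition on the history through Step 1 of a round $r<\tau$ that contains such a pairing. At that moment $b_0=\dots=b_j=0$ and $p_j=1/2$. The weight below level $j-1$ is at most $\sum_{i\in\J,\,i<j}4^{i+1}\leq4^{j+1}/255$. Put $m=4^{j-3}$. Each arrival at level $j-1$ carries weight $4^{j-1}$ out of the lower levels. Hence the expected number of such arrivals in the next $m$ rounds is at most
\[
\frac{4^{j+1}/255+m}{4^{j-1}}=\frac{16}{255}+\frac1{16}.
\]
By Kolmogorov's inequality, the partial sums of the next $m$ signs $\sigma_j$ reach $2^{j-1}$ in absolute value with probability at most $m/4^{j-1}=1/16$.

With conditional probability at least $3/4$, there is no such arrival and the partial sums stay below $2^{j-1}$ in absolute value. In that case the process continues through rounds $r,\dots,r+m-1$, level $j$ is active in all of them, and they contain no further pairing at level $j$. The blocks of rounds obtained from different pairings are thus disjoint. The expected number of rounds in which $j$ is active is at least
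\[
\frac{4^{N-j}}4\cdot\frac34\cdot4^{j-3}\geq\frac{4^N}{400}.
\]
Summing over $j\in\J$ gives the second claim.
\end{proof}

\begin{theorem}
\label{thm:lower}
For every $k\geq1$ and $M\in[2,\infty]$, each nonadaptive scheme with $k$ arbitrary probes has error at least
$c\sqrt{\epsilon/k}\,\log\min\{M,k/\epsilon\}$ on $\Q_M$.
\end{theorem}

\begin{proof}
Put $\zeta=\sqrt{k/\epsilon}$. Let $N$ be the largest multiple of $4$ with $2^{N-8}\leq\min\{M-1,\zeta\}$, and let $d=\lceil2^{-N}\zeta\rceil$. Then $N\geq8$ and $\zeta\leq d2^N\leq257\zeta$. Since $u=1/(16d2^N)$ and $|\J|=N/4-1\geq N/8$,
\begin{equation}
c\sqrt{\epsilon/k}\leq u\leq\tfrac1{16}\sqrt{\epsilon/k},\qquad
|\J|\geq c\log\min\{M,k/\epsilon\}.
\label{eq:parameters}
\end{equation}
By \eqref{eq:density}, the population of every state belongs to $\Q_M$.

Let $V(\nu)$ be the sum of the optimal values $U^*_{\mu[\nu]}$ of the $k$ probes. By Lemma~\ref{lem:embed}, $V$ is concave on $\mathcal{S}$, does not increase under convolution, and has oscillation at most $4k\lambda w^2$. Step 1 consists of one convolution followed by random replacements that preserve the measure in conditional expectation. It therefore does not increase the expectation of $V$. Step 2 decreases its conditional expectation by
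\[
\Gamma_r:=V(\nu_r)-\E_\sigma V(\nu_r^\sigma)\geq0 .
\]
Telescoping and monotone convergence give
\begin{equation}
\E\sum_{r<\tau}\Gamma_r\leq4k\lambda w^2=64k\lambda\,4^Nu^2 .
\label{eq:budget}
\end{equation}

Fix $r<\tau$ and the state at the start of Step 2. For $\eta\in(0,\epsilon]$, choose in each probe a response that is $\eta$-optimal for $\mu[\nu_r]$. Since $\E_\sigma\nu_r^\sigma=\nu_r$, the sum of their regrets under $\mu[\nu_r^\sigma]$ has expectation at most $\Gamma_r+k\eta$. By Markov's inequality, the responses are compatible with $\mu[\nu_r^\sigma]$ except with probability at most $(\Gamma_r+k\eta)/\epsilon$. When they are compatible, the two populations are within $e(\mu[\nu_r])+e(\mu[\nu_r^\sigma])$ of each other, and we apply Lemma~\ref{lem:embed}(iii). Otherwise we use $W_1(\nu_r^\sigma,\nu_r)\leq2u|\J|$. Letting $\eta\to0$ and using the lower bound of Lemma~\ref{lem:add}, we obtain
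\begin{equation}
\frac23u|A_r|\leq\frac4\lambda\Big(e(\mu[\nu_r])+\E_\sigma e(\mu[\nu_r^\sigma])\Big)+\frac{2u|\J|}{\epsilon}\,\Gamma_r .
\label{eq:round}
\end{equation}

Let $R$ be the error of the scheme. Sum \eqref{eq:round} over $r<\tau$, take expectations, and divide by $4^N$. Lemma~\ref{lem:count} and \eqref{eq:budget} yield
\[
\frac{u|\J|}{600}\leq\frac{16R}{\lambda}+u|\J|\cdot\frac{128\lambda ku^2}{\epsilon}\leq\frac{16R}{\lambda}+\frac{u|\J|}{8192}.
\]
Hence $R\geq cu|\J|$, and the assertion follows from \eqref{eq:parameters}.
\end{proof}

\begin{remark}
The process does not depend on the scheme, and \eqref{eq:round} is linear in $e$. Averaging over the leader's random choices therefore gives the same lower bound on $\sup_{\mu\in\Q_M}\E\,e(\mu)$ for randomized nonadaptive schemes.
\end{remark}

\subsection{The Dimension of the Decision}

The term $1/n$ in Theorem~\ref{thm:upper} is also necessary, whatever the number of scenarios.

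\begin{proposition}
\label{prop:dimension}
Every scheme with a single convex probe of dimension $n$ has error at least $1/(16n)$ on $\Q_2$.
\end{proposition}

\begin{proof}
Divide $[0,1]$ into $2n$ equal cells. For $z\in[-1,1]^{2n}$, let $\mu_z\in\Q_2$ have density $1+z_i$ on the left half of cell $i$ and $1-z_i$ on its right half. Then $W_1(\mu_z,\mu_{-z})=\|z\|_1/(8n^2)$. Choose $\beta>0$ with $\beta\|x\|_2^2\leq\epsilon$ on $X$. The function $U_{\mu_z}(x)+\beta\|x\|_2^2$ is jointly continuous and strictly convex in $x$. Its minimizer $x(z)$ is therefore continuous in $z$, and it belongs to $X^\epsilon(\mu_z)$.

Identify the sphere $S^n$ with the real polynomials $P$ of degree at most $n$ whose coefficient vector has norm one. At least $n$ of the values $P(1),\dots,P(2n)$ are nonzero. By compactness, there is $\eta>0$ such that, for every $P$, at least $n$ of them have absolute value at least $\eta$. Let $z_i(P)$ be $P(i)/\eta$ truncated to $[-1,1]$. The map $z$ is continuous and odd, and $\|z(P)\|_1\geq n$.

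By the Borsuk--Ulam theorem, every continuous map from $S^n$ to $\R^n$ agrees at some pair of antipodal points. Thus $x(z(P))=x(-z(P))$ for some $P$. This response is compatible with two populations at distance at least $1/(8n)$.
\end{proof}

Theorem~\ref{thm:upper}, Theorem~\ref{thm:lower} with $k=1$, and Proposition~\ref{prop:dimension} together determine the optimal rate.

\begin{theorem}
\label{thm:rate}
Let $\epsilon\in(0,1/2]$, $M\in[2,\infty]$ and $n\geq1$. Up to absolute constant factors, the optimal error on $\Q_M$ of a single convex probe of dimension $n$ is
\[
\frac1n+\sqrt{\epsilon}\,\log\min\Big\{M,\frac1\epsilon\Big\}.
\]
For a single arbitrary probe and unrestricted populations, it is $\sqrt{\epsilon}\log(1/\epsilon)$, and a linear probe with $\lceil\epsilon^{-1/2}\rceil$ scenarios attains this order.
\end{theorem}

\section{Adaptive Verification with Two Probes}
\label{sec:adaptive}

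We now let the second probe depend on the first response. The first probe estimates the population at every scale and gives most of its weight to the finest ones. The second concentrates its curvature near that estimate, which makes the errors summable over the scales.

\subsection{Decomposition into Scales}

Let $h_i=2^i\sqrt{\epsilon}$ for $i=0,\dots,I$, where $I$ is the largest index with $h_I\leq1$. Let $\kappa_i(y)=e^{-|y|/h_i}/(2h_i)$ be the Laplace density on $\R$. It satisfies $\int|y|\kappa_i=h_i$, $\|\kappa_i'\|_1=1/h_i$, and
\begin{equation}
h_i^2\kappa_i''=\kappa_i-\delta_0,\qquad
\kappa_i-\kappa_{i+1}=\tfrac34\,\kappa_i*(\delta_0-\kappa_{i+1}).
\label{eq:laplace}
\end{equation}
Both identities follow from the Fourier transform $1/(1+h_i^2s^2)$ of $\kappa_i$.

\begin{lemma}
\label{lem:scales}
For all populations $\mu,\tilde\mu$,
\[
W_1(\mu,\tilde\mu)\leq2\sqrt{\epsilon}+\frac32\sum_{i=0}^Ih_i\,\|(\mu-\tilde\mu)*\kappa_i\|_1 .
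\]
\end{lemma}

\begin{proof}
It suffices to test $\Delta=\mu-\tilde\mu$ against $1$-Lipschitz functions $\varphi$ on $\R$ with $|\varphi|\leq1/2$. These satisfy $|\varphi-\varphi*\kappa_i|\leq h_i$. Write
\[
\Delta=(\Delta-\Delta*\kappa_0)+\sum_{i<I}\Delta*(\kappa_i-\kappa_{i+1})+\Delta*\kappa_I .
\]
The first term contributes at most $2h_0$. By \eqref{eq:laplace}, the $i$th summand contributes at most $\frac34h_{i+1}\|\Delta*\kappa_i\|_1$. The last term contributes at most $\frac12\|\Delta*\kappa_I\|_1$, and $h_I>1/2$.
\end{proof}

For positive probability densities $p,q$, let $T(p,q)=\int(p-q)^2/(p+q)$. We will use the known inequality \cite{topsoe}
\begin{equation}
\KL(p\|\pi)+\KL(q\|\pi)\geq\tfrac12T(p,q)\qquad\text{for every probability density }\pi,
\label{eq:topsoe}
\end{equation}
where $\KL$ is the relative entropy. Indeed, the left side is smallest at $\pi=(p+q)/2$. There one applies $(1+s)\log(1+s)+(1-s)\log(1-s)\geq s^2$ with $s=(p-q)/(p+q)$.

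\subsection{The Optimal Adaptive Error}

\begin{theorem}
\label{thm:adaptive}
The following assertions hold.\\
(i) An adaptive scheme with two convex probes of dimension $n=\lceil\epsilon^{-1/2}\rceil$ has error at most $C\sqrt{\epsilon}$ on $\Q_\infty$.\\
(ii) Every adaptive scheme, with any number of arbitrary probes, has error at least $c\sqrt{\epsilon}$ on $\Q_2$.
\end{theorem}

\begin{proof}
(i) Set
\[
\omega_i=\frac{2^{-i/4}}{7},\qquad\theta_i=2^{-i/2},\qquad\eta_i=\frac{\epsilon}{\omega_ih_i^2}=7\cdot2^{-7i/4}.
\]
Then $\sum_i\omega_i\leq1$. For a population $\mu$, write $\mu_i=\mu^\flat*\kappa_i$.

\emph{The first probe.} For each $\pi\in\Q_\infty$, define
\[
\ell_{\pi,i}=-\log(2h_i\,\pi*\kappa_i),\qquad a_\pi=\sum_{i=0}^I\omega_ih_i^2\,\kappa_i*\ell_{\pi,i}.
\]
The function $\ell_{\pi,i}$ is nonnegative, $(1/h_i)$-Lipschitz on $\R$, and at most $1/h_i$ on $[0,1]$. In particular, $|\kappa_i*\ell_{\pi,i}-\ell_{\pi,i}|\leq1$. On $[0,1]$, the function $h_i^2\kappa_i*\ell_{\pi,i}$ is therefore bounded by $h_i+h_i^2\leq2$, its derivative by $h_i$, and, by \eqref{eq:laplace}, its second derivative by $1$. So the scores $a_\pi$ are admissible, and we pose the probe of Lemma~\ref{lem:implement}. The regrets are
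\[
\reg(a_\pi,\mu^\flat)=\sum_i\omega_ih_i^2\,\KL(\mu_i\,\|\,\pi*\kappa_i).
\]
After observing the response, choose a population $\bar\mu$ compatible with it. By \eqref{eq:confusable} and \eqref{eq:topsoe}, every compatible $\mu$ satisfies
\begin{equation}
T(\mu_i,\bar\mu_i)\leq36\eta_i\qquad(0\leq i\leq I).
\label{eq:first}
\end{equation}

\emph{The second probe.} For measurable functions $v_i:\R\to[-1,1]$, define
\[
a_v=\frac12\sum_{i=0}^I\omega_ih_i^2\left(\int\Big(v_i+\frac{\theta_i}2v_i^2\Big)\bar\mu_i\,dy-\kappa_i*v_i\right).
\]
These scores are admissible by $\|\kappa_i'\|_1=1/h_i$ and \eqref{eq:laplace}, and we again pose the probe of Lemma~\ref{lem:implement}. With $z_i=\mu_i/\bar\mu_i-1$,
\[
\int a_v\,d\mu^\flat=\frac12\sum_i\omega_ih_i^2\int\Big(\frac{\theta_i}2v_i^2-v_iz_i\Big)\bar\mu_i\,dy .
\]
Let $[z_i]$ be $z_i$ truncated to $[-\theta_i,\theta_i]$. The integrand is minimized at $v_i=[z_i]/\theta_i$, and its strong convexity gives
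\[
\reg(a_v,\mu^\flat)\geq\frac14\sum_i\frac{\omega_ih_i^2}{\theta_i}\int(\theta_iv_i-[z_i])^2\bar\mu_i\,dy .
\]

\emph{The error.} Let $\mu$ and $\tilde\mu$ be compatible with both responses, and define $\tilde z_i$ from $\tilde\mu$ in the same way. Adding their regret bounds and applying \eqref{eq:confusable} gives $\int([z_i]-[\tilde z_i])^2\bar\mu_i\leq144\eta_i\theta_i$. Hence
\[
\int\big|[z_i]-[\tilde z_i]\big|\,\bar\mu_i\leq12\sqrt{\eta_i\theta_i}.
\]
Where $|z_i|>\theta_i$, we have $(2+z_i)/|z_i|\leq3/\theta_i$. Thus \eqref{eq:first} implies
\[
\int\big|z_i-[z_i]\big|\,\bar\mu_i\leq\frac3{\theta_i}\int\frac{z_i^2}{2+z_i}\,\bar\mu_i=\frac3{\theta_i}\,T(\mu_i,\bar\mu_i)\leq\frac{108\eta_i}{\theta_i},
\]
and the same holds for $\tilde z_i$. Combining the three estimates,
\[
h_i\|\mu_i-\tilde\mu_i\|_1\leq h_i\Big(12\sqrt{\eta_i\theta_i}+\frac{216\eta_i}{\theta_i}\Big)\leq C\sqrt{\epsilon}\,\big(2^{-i/8}+2^{-i/4}\big).
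\]
The right side is summable in $i$. Lemmas~\ref{lem:scales} and~\ref{lem:implement}(i) now give $W_1(\mu,\tilde\mu)\leq C\sqrt{\epsilon}$.

(ii) Use \eqref{eq:embed} with $d=\lceil\epsilon^{-1/2}\rceil$. Let $\nu$ and $\tilde\nu$ be uniform on $[-w/2,w/2]$ and $[-w,w]$, so that $W_1(\nu,\tilde\nu)=w/4$. By Lemma~\ref{lem:embed}, the populations $\mu[\nu]$ and $\mu[\tilde\nu]$ lie in $\Q_2$ and are at distance at least $\lambda w/16\geq c\sqrt{\epsilon}$. In every probe their objectives differ by at most $4\lambda w^2\leq\epsilon/4$. A follower who always answers $(\epsilon/2)$-optimally for $\mu[\nu]$ therefore produces responses compatible with both.
\end{proof}

\begin{remark}
By Theorem~\ref{thm:lower}, a nonadaptive scheme with error $O(\sqrt{\epsilon})$ on $\Q_\infty$ needs $\Omega(\log^2(1/\epsilon))$ probes. The gain in Theorem~\ref{thm:adaptive}(i) thus comes from the dependence of the second probe on the first response.
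\end{remark}

\section{Applications}
\label{sec:applications}

We give two consequences. The first returns to the STRIPE problem. The second shows that the same rates govern a problem of belief elicitation.

\subsection{Design with an Unknown Original Population}

Consider a STRIPE problem with the types \eqref{eq:avar} and the leader's loss $J(\mu,x)=L(x)+\gamma W_1(\mu,\mu^0)$, where $L$ is bounded and $\gamma>0$. In the sense of \cite[Definition~2]{liuzhu}, a design $\mu$ belongs to an $\epsilon$-robust $\delta$-approximate Stackelberg equilibrium if it minimizes $\sup_{x\in X^\epsilon(\mu)}J(\mu,x)$ to within $\delta$. Liu and Zhu mention an inaccurate $\mu^0$ as one source of the compromise $\delta$. Suppose that $\mu^0\in\Q_\infty$ is unknown and that the leader may probe it before choosing her design.

\begin{corollary}
The smallest $\delta$ that the leader can guarantee for all $\mu^0$ and all such problems is of order $\gamma\sqrt{\epsilon}\log(1/\epsilon)$ with one probe. It is of order $\gamma\sqrt{\epsilon}$ with two or more adaptive probes.
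\end{corollary}

\begin{proof}
Replacing $\mu^0$ by an estimate with error at most $R$ changes $J$ by at most $\gamma R$. A design that is optimal to within $\gamma R$ for the estimate is then optimal to within $3\gamma R$ for $\mu^0$. Conversely, when $L=0$, a design is optimal to within $\delta$ exactly when it lies within $\delta/\gamma$ of $\mu^0$, so the design is itself an estimate. The claims follow from Theorems~\ref{thm:rate} and~\ref{thm:adaptive}.
\end{proof}

\subsection{Elicitation of Second-Order Beliefs}

A risk-neutral forecaster will hold a probability $t$ for a binary event tomorrow. Today he believes that $t$ has distribution $\mu$. As in \cite{chambers}, a principal lets him choose today a nonempty set $B\subset[0,1]^2$ of bets from a given collection. Tomorrow he selects a bet from $B$. The value of $B$ today is $\int\varphi_B\,d\mu$, where
\[
\varphi_B(t)=\sup_{(b_0,b_1)\in B}\big[(1-t)b_0+tb_1\big].
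\]
The principal estimates $\mu$ from today's choice.

\begin{corollary}
If today's choice is $\epsilon$-optimal, the smallest worst-case $W_1$ error on $\Q_M$, over all collections, is of order $\sqrt{\epsilon}\log\min\{M,1/\epsilon\}$.
\end{corollary}

\begin{proof}
For an admissible score $a$, the function $(4+t^2/2-a(t))/10$ is convex, with values in $[0.2,0.65]$ and slopes in $[-0.1,0.2]$. Its tangent lines take values in $[0,1]$ on $[0,1]$, so it equals some $\varphi_B$. Hence \eqref{eq:confusable} holds with $\mu^\flat=\mu$ and $20$ in place of $18$, and the proof of Theorem~\ref{thm:upper} applies without the term $1/n$.

For the lower bound, $\Lambda=(t-\varphi_B)/2$ is concave with slopes in $[0,1]$. Maximizing $\int\varphi_B\,d\mu$ has the same regrets as minimizing $2\int\Lambda\,d\mu$. Replace $2t\,\bar\nu(dt)$ by $\bar\nu(dt)$ in \eqref{eq:embed}. Then \eqref{eq:concave} and Lemma~\ref{lem:embed} remain valid, and so does the proof of Theorem~\ref{thm:lower}.
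\end{proof}

If $t$ were observable, the ranked probability score would give error at most $\sqrt{\epsilon}$ for every $\mu$, since its regret is $\|F_{\hat\mu}-F_\mu\|_2^2$. The logarithm is therefore caused by the principal's inability to observe the future belief.

\section{Concluding Remarks}
\label{sec:conclusion}

We have determined how accurately approximately optimal decisions reveal a population of AV@R types. One decision problem gives error of order $\sqrt{\epsilon}\log(1/\epsilon)$, and we have found the sharp dependence on the dimension of the decision and on the density of the types. Two adaptive problems give order $\sqrt{\epsilon}$, which is optimal for any number of problems. We have not tried to optimize the constants.

Two questions remain open. We do not know how many nonadaptive probes are needed to reach error $O(\sqrt{\epsilon})$; Theorem~\ref{thm:lower} gives only the lower bound $\Omega(\log^2(1/\epsilon))$. It would also be of interest to find the rates for nonspectral type families such as expectiles, where the constraint on the scores is different.

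\end{document}
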